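\documentclass[twocolumn,aps,pra,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nl}{N^{\rm loss}}
\newcommand{\Nd}{N^{\rm deph}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Error thresholds for fidelity estimation: which target states tolerate heralded loss and dephasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the pure $n$-qubit target states whose fidelity with an arbitrary input can be estimated from an $n$-independent number of copies, when each qubit suffers an error with a known constant probability before an otherwise ideal measurement. For heralded qubit loss, we prove that the threshold of every family of targets equals the loss rate up to which the targets are stably determined by their surviving marginals. The proof rests on a general product theorem: if bounded observables can be estimated at an $n$-independent cost at loss rate $q$, then so can their products at every rate below $q$. With target-dependent measurements, $\exp[\cO(\log^2(1/\eps))]$ copies give additive error $\eps$ for every unique gapped ground state of a bounded-degree frustration-free local Hamiltonian, at any fixed loss rate below one. The same holds for almost all pure states and almost all equatorial stabilizer states, up to a sharp threshold at one half. For dephasing, we prove that an $n$-independent cost is possible exactly when the targets concentrate on Hamming balls of bounded radius, as W~states do. Equatorial-stabilizer shadow tomography then achieves it.
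\end{abstract}

\maketitle

\section{Introduction}

The fidelity with a pure target is the standard measure of how well a many-qubit state has been prepared. With ideal gates, shadow tomography estimates it from a number of copies that does not depend on the qubit number $n$~\cite{HKP}. The circuits needed for this have become steadily simpler~\cite{PTJ,SHH,SPS}. In particular, Park, Teo and Jeong~\cite{PTJ} showed that the computational basis together with an equatorial stabilizer measurement (ESPOVM), whose only entangling gates are controlled-$Z$ (CZ) gates, is enough.

However, even a single circuit layer with a constant error rate produces a number of errors proportional to $n$. The resulting bias can be removed~\cite{CYZF,KG}, but general-purpose error mitigation has an exponential sampling cost in the worst case~\cite{TSY,Quek}. Any genuine error threshold must therefore come from the structure of the target. Reference~\cite{PTJ} tailored the gate noise to dephasing, found numerically that Greenberger--Horne--Zeilinger (GHZ) and W targets are unusually robust in its scheme, and asked for a full identification of the target classes with improved error thresholds.

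Two earlier lines of work bear on this question. Fr\"owis, van den Nest and D\"ur~\cite{FND} asked when a noisy target can be told from the noisy states orthogonal to it. They found that this is possible with an inverse-polynomial advantage for gapped ground states, and impossible for macroscopic superpositions. Such a test does not determine the value of the fidelity. For product targets, the value can be obtained by classical population recovery~\cite{DRWY,MS,PSW,DOS}. This has an $n$-independent cost under erasures and a cost $\exp[\Theta(n^{1/3})]$ under bit flips, and it has been applied to Pauli channels~\cite{FO,OS}. It relies on commuting tests that fail independently, which a general entangled target does not have.

In this work, we answer the question for two noise models, in each of which one layer of independent errors precedes an ideal measurement. Our main result concerns heralded loss, which describes undetected photons, lost atoms, and errors converted to erasures~\cite{WKPT}. An obvious necessary condition for fidelity estimation is that no state far from the target has nearly the same marginals on the surviving qubits. We prove that this condition is also sufficient, for every target, once the loss rate is lowered by an arbitrarily small constant. The reason is a closure property that holds for arbitrary observables: those that can be estimated under loss can also be multiplied.

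Next, we evaluate the criterion. Gapped frustration-free ground states of bounded-degree local Hamiltonians tolerate every loss rate below one. Almost all pure states and almost all equatorial stabilizer states have a threshold of exactly $1/2$. For stabilizer targets the criterion is purely combinatorial. To our knowledge, $n$-independent fidelity estimation under constant loss was not previously known for noncommuting Hamiltonians or for typical states.

In addition, we settle the case of dephasing. Here the logarithm of the cost lies between the cube root and the first power of the radius of a Hamming ball that carries the target. Thus the robustness of W~states seen in Ref.~\cite{PTJ} persists at every size in this model, while that of GHZ states cannot.

\section{Preliminaries}

\subsection{Noise models and sampling-copy numbers}

We write $\psi=\ket{\psi}\!\bra{\psi}$ for the target and $\rho$ for the unknown input. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. For $T\subseteq[n]$, the complement is $\bar T$ and the marginal on $T$ is $\rho_T$. We write $T\sim\mu_p$ if $T$ contains each qubit independently with probability $p$. The letter $C$ denotes absolute constants.

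Under \emph{heralded loss} of rate $p<1$, a set $T\sim\mu_p$ is drawn for each copy, and the experimenter receives $T$ and $\rho_{\bar T}$. We call this channel $\mathcal{L}_p$. Under \emph{dephasing} of rate $p<1/2$, each qubit independently suffers a $Z$ error with probability $p$. This is the channel
\begin{equation}
\bra{\bm x}\cZ_t(\rho)\ket{\bm y}=e^{-t\,d(\bm x,\bm y)}\bra{\bm x}\rho\ket{\bm y},\quad e^{-t}=1-2p,
\end{equation}
where $d$ is the Hamming distance. The rate is known in both cases, and all later operations are ideal. Such a layer is the usual model for what remains when an unknown physical state is encoded and then processed fault-tolerantly~\cite{CMH,KPC}. Our theorems concern the model as just defined.

Let $\Nl_p(\psi,\eps)$ and $\Nd_p(\psi,\eps)$ be the least numbers of noisy copies from which some measurement estimates $\tr(\rho\psi)$ to within $\eps$, with probability at least $2/3$, for every $\rho$. Joint measurements are allowed, although our schemes measure one copy at a time. Suppose that two inputs have fidelities more than $2\eps$ apart, and that their noisy outputs are at trace distance $\xi$. Subadditivity of the trace distance then gives
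\begin{equation}\label{eq:twopoint}
N\ge 1/(3\xi).
\end{equation}

A family $(\psi_n)$ \emph{tolerates} a noise rate if, for every $\eps>0$, its sampling-copy number is bounded in $n$. We use the same word for a family of observables $(A_n)$, with $\tr(\rho A_n)$ in place of the fidelity. Surviving qubits can always be discarded, so tolerance of a loss rate implies tolerance of all lower rates. The \emph{loss threshold} is the supremum of the tolerated loss rates.

\subsection{Equatorial-stabilizer shadow tomography}\label{sec:esp}

An equatorial stabilizer state is $2^{-n/2}\sum_{\bm x}\mathrm{i}^{\bm x^\top\mathbf{A}\bm x}\ket{\bm x}$, where $\mathbf{A}$ is symmetric, with diagonal entries in $\mathbb{Z}_4$ and other entries in $\mathbb{Z}_2$. The ESPOVM consists of the suitably scaled projectors onto these states. We use one result of Ref.~\cite{PTJ}, its Thm.~2(i). For Hermitian $O_1,\dots,O_M$ and any input, ESPOVM and computational-basis measurements on
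\begin{equation}\label{eq:ptj}
\cO\!\left(\eps^{-2}\log(2M)\max_j\tr O_j^2\right)
\end{equation}
copies estimate all $M$ expectation values to within $\eps$, with probability at least $2/3$.

\section{Loss-tolerant estimation of products}

We call an operator $A$ \emph{$q$-visible} if
\begin{equation}
A=\E_{T\sim\mu_q}A_T,
\end{equation}
where $A_T$ acts only on $\bar T$ and $\|A_T\|\le1$. The set $\cV_q$ of these operators is convex, and is closed under adjoints and under multiplication by scalars of modulus at most one. Discarding further qubits shows that $\cV_q\subseteq\cV_p$ for $p\le q$. Measuring the Hermitian part of $A_T$ gives a number in $[-1,1]$ with mean $\mathrm{Re}\tr(\rho A)$. Hence, if a Hermitian $O$ is within $\eps'$ of $K\cV_p$ in operator norm, with $K\ge1$, then
\begin{equation}\label{eq:hoeff}
\cO(K^2/\eps^2)
\end{equation}
copies estimate $\tr(\rho O)$ to within $\eps+\eps'$ at loss rate $p$.

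Now take $A_1,\dots,A_m\in\cV_q$. Their product is the average of $A_{1,T_1}\cdots A_{m,T_m}$ over \emph{independent} sets $T_j$. This operator leaves only $\bigcap_jT_j$ untouched, so measuring it directly requires a loss rate of at most $q^m$. Strongly correlated sets have a large intersection, but they give the wrong average. Our scheme measures with correlated sets and extrapolates to independent ones.

For $r\in[0,1]$, let $T_1\sim\mu_q$, and obtain $T_{j+1}$ from $T_j$ as follows. Independently for each qubit, keep its membership with probability $r$, and otherwise redraw it according to $\mu_q$. We call this the \emph{$r$-chain}; one step is the noise operator of Boolean analysis~\cite{ODbook}. Put
\begin{equation}\label{eq:G}
G(r)=\E\left[A_{1,T_1}A_{2,T_2}\cdots A_{m,T_m}\right].
\end{equation}
For $0<p<q<1$, we measure the separation of the two rates by
\begin{equation}\label{eq:tau}
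\tau=\min\left\{1,\frac{\ln(q/p)}{1-q}\right\}\ge q-p.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:chain}
The function $G$ is a polynomial in $r$ with the following properties.
(i)~$G(0)=A_1\cdots A_m$.
(ii)~$\|G(r)\|\le1$ for all complex $|r|\le1$.
(iii)~$G(r)\in\cV_p$ for real $r\in[1-\tau/(2m),1]$.
\end{lemma}

Part~(ii) is the source of the $n$-independence. It allows the extrapolation that Moitra and Saks introduced for population recovery~\cite{MS}, which we use in an explicit form.

\begin{lemma}\label{lem:extra}
For $a,\eps\in(0,1/2]$ there are explicit nodes $r_i\in[1-a,1]$ and real weights $c_i$, with $\sum_i|c_i|\le\eps^{-10/a}$, such that
\begin{equation}
\Big\|G(0)-\sum_ic_iG(r_i)\Big\|\le\eps
\end{equation}
for every operator polynomial $G$ of norm at most one on the unit disc.
\end{lemma}

With $a=\tau/(2m)$, the sum $\sum_ic_iG(r_i)$ lies in $\eps^{-20m/\tau}\cV_p$ by convexity. This proves the following theorem.

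\begin{theorem}\label{thm:prod}
{\bf[Product theorem]} Let $0<p<q<1$, $0<\eps\le1/2$ and $A_1,\dots,A_m\in\cV_q$. There is $B\in\cV_p$ such that
\begin{equation}
\big\|A_1\cdots A_m-\eps^{-20m/\tau}B\big\|\le\eps.
\end{equation}
\end{theorem}

No locality or commutativity is assumed. A duality argument, given in Appendix~\ref{app:alg}, turns the theorem into a statement about arbitrary estimation schemes.

\begin{corollary}\label{cor:alg}
Let $(A_n)$ and $(B_n)$ be families of observables of norm at most one that tolerate loss rate $q$. Then every fixed Hermitian noncommutative polynomial in $A_n,B_n$, and every fixed continuous real function of $A_n$, tolerates every loss rate $p<q$.
\end{corollary}

For fidelity estimation, let $\Pi_T$ be the projector onto the support of $\psi_{\bar T}$, extended by the identity on $T$. It is the strictest test on the survivors that the target always passes. The powers of $\E\,\Pi_T$ converge to $\psi$, which suggests the following algorithm. Fix $m$, and take the nodes and weights of Lem.~\ref{lem:extra} for $a=\tau/(2m)$.

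\begin{enumerate}
\item Receive a copy and record its lost set $T$. Choose $i$ with probability proportional to $|c_i|$.
\item Put $p_i=q[q+(1-q)r_i]^{m-1}$. Enlarge $T$ to a set $S$ by adding each survivor with probability $(p_i-p)/(1-p)$.
\item Sample the $r_i$-chain conditioned on $\bigcap_jT_j=S$. This is done qubit by qubit.
\item Measure the Hermitian part of $\Pi_{T_1}\cdots\Pi_{T_m}$, which acts only on survivors. Multiply the outcome by $\operatorname{sgn}(c_i)\sum_l|c_l|$.
\item Average the results over all copies.
\end{enumerate}

Step~4 can be replaced by a Hadamard test with $m$ controlled applications of the tests $\Pi_{T_j}$. For a stabilizer target, it suffices to measure generators of the stabilizers supported on $\bar T$, and the rest is Gaussian elimination.

\section{Sampling-copy complexity under loss}

We quantify how well the target is determined by its surviving marginals by
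\begin{equation}
\kappa_q(\psi,\delta)=\min_{\rho:\ \tr(\rho\psi)\le1-\delta}\ \E_{T\sim\mu_q}\tfrac12\big\|\rho_{\bar T}-\psi_{\bar T}\big\|_1,
\end{equation}
where $0<\delta\le1$ and the minimum includes mixed states. This is a stable version of the notion of a state determined by its parts~\cite{LPW,JL}. We also use the \emph{loss gap}
\begin{equation}
\gamma_q(\psi)=1-\big\|\E_{T\sim\mu_q}\Pi_T-\psi\big\|.
\end{equation}
The test $\Pi_T$ shows that $\kappa_q(\psi,\delta)\ge\delta\gamma_q(\psi)$. Both quantities compare other states only with the target itself, whereas an estimator must separate every pair of inputs with different fidelities. Our main theorem, proved in Appendix~\ref{app:main}, shows that this is enough.

\begin{theorem}\label{thm:main}
{\bf[Classification of loss-tolerant targets]} Let $0<p<q<1$ and $0<\eps\le1/4$, with $\tau$ as in Eq.~\eqref{eq:tau}.\\
(i) For every pure target $\psi$ on any number of qubits,
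\begin{equation}
\frac{1}{3\kappa_p(\psi,3\eps)}\le\Nl_p(\psi,\eps)\le\exp\!\left[\frac{C\ln^2(1/\eps)}{\tau\,\kappa_q(\psi,\eps^2/16)^2}\right].
\end{equation}
(ii) The algorithm above achieves
\begin{equation}\label{eq:gapbound}
\Nl_p(\psi,\eps)\le\exp\!\left[\frac{C\ln^2(1/\eps)}{\tau\,\gamma_q(\psi)}\right].
\end{equation}
(iii) The loss threshold of every family $(\psi_n)$ equals
\begin{equation}
\sup\big\{q<1:\ \inf_n\kappa_q(\psi_n,\delta)>0\ \text{for all }\delta\in(0,1]\big\}.
\end{equation}
\end{theorem}

The exponential dependence on the inverse gap in Eq.~\eqref{eq:gapbound} cannot be removed. The target $\ket{0}^{\otimes n}$ has $\gamma_q=1-q$, and the choice $q=(1+p)/2$ gives $\tau=1$. For $p>1/2$ and large $n$, this target needs $\eps^{-2p/(1-p)}$ copies up to logarithmic factors~\cite{PSW}. In this example the exponent in Eq.~\eqref{eq:gapbound} is too large by one factor of $\ln(1/\eps)$.

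We now evaluate the criterion for four classes of targets. The proofs are in Appendix~\ref{app:classes}.

\begin{theorem}\label{thm:classes}
{\bf[Loss thresholds]} Let $0<\eps\le1/4$.\\
(i) Let $H=\sum_ah_a$ with $0\le h_a\le I$, where each term acts on at most $k$ qubits and each qubit is in at most $g$ terms. Suppose that $H\ket\psi=0$ and $H\ge\Delta(I-\psi)$ with $\Delta>0$. Then
\begin{equation}
\gamma_q(\psi)\ge\frac{\Delta}{\Delta+kg(1-q)^{-k}}.
\end{equation}
Hence $\Nl_p(\psi,\eps)\le\exp[\cO(\ln^2(1/\eps))]$ for fixed $k,g,\Delta$ and any fixed $p<1$.\\
(ii) Let $\psi$ be Haar random, or a uniformly random equatorial stabilizer state, and fix $p\ne1/2$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,
\begin{align}
\Nl_p(\psi,\eps)&\le\exp\!\left[\frac{C\ln^2(1/\eps)}{(1/2-p)^2}\right]&&\text{if }p<1/2,\\
\Nl_p(\psi,\eps)&\ge e^{cn}&&\text{if }p>1/2.
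\end{align}
(iii) For a stabilizer target, $\kappa_q(\psi,\delta)=\delta\gamma_q(\psi)$. Moreover, $1-\gamma_q(\psi)$ is the maximum, over nonzero syndromes, of the probability that some Pauli error supported on $T\sim\mu_q$ has that syndrome.\\
(iv) If $\ket\psi$ is supported on strings of Hamming weight at most $D$, then $\Nl_p(\psi,\eps)\le\exp[\cO(\ln^2(1/\eps))]$ for fixed $D$ and any fixed $p<1$.
\end{theorem}

Part~(i) assumes neither a lattice nor commuting terms. It covers bounded-degree graph states, outputs of constant-depth circuits, and tensor-network states that are unique ground states of gapped parent Hamiltonians. Without noise, such states were known to be verifiable at an $n$-independent cost~\cite{ZLC}. The threshold in part~(ii) is the point where the quantum capacity of the erasure channel vanishes~\cite{BDS}. By part~(iii), the GHZ state has $\gamma_q\le(1-q)^n$ and threshold zero, because a $Z$ error on any lost qubit flips its phase. The W~state also has $\gamma_q\le(1-q)^n$, since $\ket0^{\otimes n}$ passes $\Pi_T$ whenever $T\neq\emptyset$. Its threshold is nevertheless one by part~(iv). This is why the general classification needs $\kappa_q$.

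\section{Tolerance to dephasing}

For dephasing, the relevant quantity depends only on the distribution $|\braket{\bm x|\psi}|^2$. Let $R_\delta(\psi)$ be the least radius of a Hamming ball, with any center, that has probability at least $1-\delta$. Appendix~\ref{app:deph} proves the following.

\begin{theorem}\label{thm:deph}
{\bf[Classification of dephasing-tolerant targets]} Let $0<p<1/2$ and $0<\eps\le1/6$.\\
(i) Every pure target satisfies
\begin{equation}
\Nd_p(\psi,\eps)\ge\tfrac18\exp\!\left[\tfrac1{100}\big(p\,R_{9\eps^2}(\psi)\big)^{1/3}\right].
\end{equation}
(ii) Equatorial-stabilizer shadow tomography estimates the fidelities with any $M$ targets that have $R_{\eps^2/16}\le R$ from $\cO[(1-2p)^{-4R}\eps^{-2}\log(2M)]$ dephased copies.\\
(iii) Hence a family $(\psi_n)$ tolerates dephasing of rate $p$ if and only if $\sup_nR_\delta(\psi_n)<\infty$ for every $\delta>0$.
\end{theorem}

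The condition does not involve $p$, so a family tolerates either all rates in $(0,1/2)$ or none. It is met by W~states and by Dicke states with a bounded number of excitations. It fails for GHZ states and all graph states, whose radius is proportional to $n$. In the ESPOVM circuit, $Z$ errors commute with every gate before the final Hadamard layer, and readout flips are equivalent to such errors. Part~(i) therefore applies as soon as each qubit is independently exposed to one such error. Part~(ii) covers ideal gates with noisy readout.

\section{Discussion}

We have identified the targets that admit $n$-independent fidelity estimation under a constant rate of heralded loss or dephasing. The two answers are very different. Under dephasing, only targets of bounded Hamming radius qualify, and the measurement of Ref.~\cite{PTJ} already handles all of them. Under loss, every target that is stably determined by its marginals qualifies, including cluster states and typical states. For verifying large states, it is thus far more valuable to herald the errors than to tailor them to dephasing.

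The results have several limitations. The scheme for loss depends on the target, and it is computationally efficient only when the underlying tests are. The constants are not optimized, and Thm.~\ref{thm:main}(iii) makes no claim at the threshold itself. We do not know whether the cost in Eq.~\eqref{eq:gapbound} can be made polynomial in $1/\eps$, or whether Thm.~\ref{thm:classes}(i) extends to frustrated Hamiltonians. By Thm.~\ref{thm:main}, the existence of a threshold for the latter is now a question about ground-state marginals alone.

\appendix

\section{Algorithm details for loss-tolerant estimation}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $\mathcal{K}$ be the space of functions $f$ from subsets of $[n]$ to $n$-qubit vectors, with $\|f\|^2=\E_{T\sim\mu_q}\|f(T)\|^2$. One step of the $r$-chain acts as $(U_rf)(T)=\E[f(T_2)\mid T_1=T]$. This is a tensor product over the $n$ membership bits. Each factor fixes the constants and multiplies the mean-zero functions by $r$. Hence
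\begin{equation}\label{eq:spectral}
U_r=\sum_{l=0}^nr^lP_l,
\end{equation}
where the $P_l$ are mutually orthogonal projectors summing to the identity, and $P_0$ projects onto the constant functions. We use Eq.~\eqref{eq:spectral} to define $U_r$ for complex $r$. Then $\|U_r\|\le1$ for $|r|\le1$.

Let $V$ be the isometry that sends a vector to the corresponding constant function, so that $V^\dagger f=\E f$. Define contractions on $\mathcal{K}$ by $(\mathsf{A}_jf)(T)=A_{j,T}f(T)$. The Markov property gives
\begin{equation}
G(r)=V^\dagger\mathsf{A}_1U_r\mathsf{A}_2U_r\cdots U_r\mathsf{A}_mV.
\end{equation}
This is a polynomial in $r$, and a product of contractions for $|r|\le1$, which proves~(ii). Part~(i) follows from $U_0=VV^\dagger$.

For (iii), the product in Eq.~\eqref{eq:G} is a contraction that acts trivially on $S=\bigcap_jT_j$. So is its conditional expectation given $S$. The qubits evolve independently, so $S\sim\mu_{p'}$ with $p'=q[1-(1-q)(1-r)]^{m-1}$. If $1-r\le\tau/(2m)$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives $p'\ge qe^{-(1-q)\tau}\ge p$. Thus $G(r)\in\cV_{p'}\subseteq\cV_p$. \qed

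\subsection{Proof of Lemma~\ref{lem:extra}}

Let $J=\lceil(2/a)\ln(1/\eps)\rceil\le(3/a)\ln(1/\eps)$. For $i=1,\dots,J$, put
\begin{equation}
r_i=1-\frac a2\Big(1+\frac iJ\Big),\qquad c_i=-\frac{b(0)}{r_ib'(r_i)},
\end{equation}
where $b(z)=\prod_j(z-r_j)/(1-r_jz)$. The residue theorem gives
\begin{equation}
G(0)-\sum_ic_iG(r_i)=\frac1{2\pi\mathrm{i}}\oint_{|z|=1}\frac{b(0)G(z)}{z\,b(z)}\,dz.
\end{equation}
Since $|b|=1$ on the unit circle, the right side has norm at most $|b(0)|\le(1-a/2)^J\le\eps$.

We have $|r_i-r_j|=a|i-j|/(2J)$ and $1-r_ir_j\le2a$. Therefore
\begin{equation}
|b'(r_i)|\ge\prod_{j\ne i}\frac{|r_i-r_j|}{1-r_ir_j}\ge\frac{(i-1)!\,(J-i)!}{(4J)^{J-1}}.
\end{equation}
Together with $|b(0)|\le r_i$, this gives
\begin{equation}
\sum_i|c_i|\le\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J\le\eps^{-10/a},
\end{equation}
as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

Suppose that $N\ge1$ copies estimate $\tr(\rho A)$ to within $\eps\le1/2$ at loss rate $q$, where $\|A\|\le1$. The argument for Eq.~\eqref{eq:twopoint} shows that any two states satisfy $|\tr A(\rho-\sigma)|\le2\eps$ or $\|\mathcal{L}_q(\rho-\sigma)\|_1\ge2/(3N)$. Every traceless Hermitian $X$ has the form $\frac12\|X\|_1(\rho-\sigma)$, so
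\begin{equation}
|\tr AX|\le\eps\|X\|_1+3N\|\mathcal{L}_q(X)\|_1.
\end{equation}
The right side is the maximum of $\tr[(Y+3NA')X]$ over Hermitian $Y$ with $\|Y\|\le\eps$ and Hermitian $A'\in\cV_q$. By convex separation, $A=Y+3NA'+\alpha I$ for some such $Y,A'$ and some real $\alpha$. Necessarily $|\alpha|\le5N$. Hence $A$ is within $\eps$ of $K\cV_q$, where $K=8N$.

Take $N$ large enough for all $A_n$ and $B_n$. A monomial of degree $m$ in them is then within $m2^m\eps$ of $K^m$ times a product of $m$ elements of $\cV_q$. Apply Thm.~\ref{thm:prod} with accuracy $\eps/K^m$, sum over the monomials, and use Eq.~\eqref{eq:hoeff}. No bound depends on $n$, and $\eps$ is arbitrary. Continuous functions follow by uniform polynomial approximation on $[-1,1]$. \qed

\section{Sampling-complexity analysis}\label{app:main}

Here we prove Thm.~\ref{thm:main}. For part~(ii), let $\overline\Pi=\E_{T\sim\mu_q}\Pi_T\in\cV_q$. This Hermitian operator fixes $\ket\psi$, so $\|\overline\Pi^m-\psi\|=(1-\gamma_q)^m$. This is at most $\eps/3$ for $m=\lceil\ln(3/\eps)/\gamma_q\rceil$. By Thm.~\ref{thm:prod}, $\psi$ is within $2\eps/3$ of $K\cV_p$, where $K=(3/\eps)^{20m/\tau}$. Equation~\eqref{eq:hoeff} now gives Eq.~\eqref{eq:gapbound}.

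The lower bound in part~(i) is Eq.~\eqref{eq:twopoint}, applied to $\psi$ and a minimizer in the definition of $\kappa_p(\psi,3\eps)$.

For the upper bound, put $\delta=\eps^2/16$ and $\kappa=\kappa_q(\psi,\delta)$. We have $\kappa>0$, since $T=\emptyset$ has positive probability. The averaged trace distance is the maximum of $\E\tr[F_T(\psi-\rho)]$ over families of tests $0\le F_T\le I$ acting on $\bar T$. This expression is bilinear, and both the families and the admissible $\rho$ form compact convex sets. The minimax theorem gives one family whose average $F=\E F_T$ obeys
\begin{equation}\label{eq:witness}
\tr(F\rho)\le\tr(F\psi)-\kappa\quad\text{if }\tr(\rho\psi)\le1-\delta.
\end{equation}

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $F$, and let $\ket\phi$ be a top eigenvector. Since $\lambda_1\ge\tr(F\psi)$, the state $\phi$ violates the inequality in Eq.~\eqref{eq:witness}. Hence $\tr(\phi\psi)>1-\delta$, so $\|\phi-\psi\|\le\sqrt\delta=\eps/4$. Applying Eq.~\eqref{eq:witness} to the vectors orthogonal to $\ket\psi$, the Courant--Fischer principle gives $\lambda_2\le\lambda_1-\kappa$.

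Put $A=[F+(1-\lambda_1)I]/2\in\cV_q$. The operator $2A$ has eigenvalue one on $\ket\phi$, and its other eigenvalues lie in $[0,1-\kappa]$. For $m=\lceil\ln(4/\eps)/\kappa\rceil$, we obtain $\|2^mA^m-\psi\|\le\eps/2$. Apply Thm.~\ref{thm:prod} to $A^m$ with accuracy $2^{-m}\eps/4$. It follows that $\psi$ is within $3\eps/4$ of $K\cV_p$, where
\begin{equation}
K=2^m\left(2^{m+2}/\eps\right)^{20m/\tau}\le\exp(Cm^2/\tau).
\end{equation}
Equation~\eqref{eq:hoeff} completes the proof of part~(i).

Finally, if $\inf_n\kappa_q(\psi_n,\delta)>0$ for all $\delta$, the upper bound shows that every $p<q$ is tolerated. If $p$ is tolerated, the lower bound and the monotonicity of $\kappa_p$ in $\delta$ show that $\inf_n\kappa_p(\psi_n,\delta)>0$ for all $\delta$. This proves part~(iii). \qed

\section{Loss thresholds of specific targets}\label{app:classes}

Here we prove Thm.~\ref{thm:classes}. By the Schmidt decomposition,
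\begin{equation}\label{eq:range}
\operatorname{range}\Pi_T=\{W\ket\psi:\ W\text{ acts only on }T\}.
\end{equation}
For parts (i) and (ii), let $v\perp\ket\psi$ be a unit eigenvector of $\overline\Pi$ with eigenvalue $\lambda=1-\gamma_q$, and put $v_T=\Pi_Tv$. Then $v_T\perp\ket\psi$ and
\begin{equation}\label{eq:vT}
\E v_T=\lambda v,\quad\E\|v_T\|^2=\lambda,\quad\Var(v_T)=\lambda(1-\lambda),
\end{equation}
where $\Var(f)=\E\|f-\E f\|^2$.

\subsection{Frustration-free ground states}

Let $\chi_a(T)$ indicate that $T$ misses the support of $h_a$, and put $\zeta_a=1-\chi_a/\E\chi_a$. Each $\zeta_a$ has mean zero and variance at most $(1-q)^{-k}$. It is independent of all but at most $kg$ of the $\zeta_b$. The Gram matrix $(\E\zeta_a\zeta_b)$ therefore has norm at most $\Gamma=kg(1-q)^{-k}$. It follows that $\sum_a\|\E\zeta_af\|^2\le\Gamma\Var(f)$ for every vector-valued $f$.

Since $h_a\ket\psi=0$, Eq.~\eqref{eq:range} gives $\chi_ah_a^{1/2}v_T=0$. Hence $\lambda h_a^{1/2}v=h_a^{1/2}\E\zeta_av_T$, and
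\begin{equation}
\Delta\lambda^2\le\sum_a\|\lambda h_a^{1/2}v\|^2\le\sum_a\|\E\zeta_av_T\|^2\le\Gamma\lambda(1-\lambda).
\end{equation}
Thus $1-\lambda\ge\Delta/(\Delta+\Gamma)$. The bound on $\Nl_p$ follows from Eq.~\eqref{eq:gapbound} with $q=(1+p)/2$. \qed

\subsection{Random states}

Call a set $S$ \emph{flat} if $\frac12I\le2^{|S|}\psi_S\le2I$. Subsets of flat sets are flat.

\begin{lemma}\label{lem:flat}
Let $0<q\le1/2$ and $0<s\le q(1-q)$. If $S\sim\mu_{q+s}$ is flat with probability at least $1-\eta$, then $\gamma_q(\psi)\ge s/5-\eta$.
\end{lemma}

\begin{proof}
We use the norm $\|W\|_2^2=2^{-n}\tr W^\dagger W$. If $W$ acts on a flat set, then $\|W\ket\psi\|^2$ and $\|W\|_2^2$ agree to within a factor of two. For flat $T$, write $v_T=W_T\ket\psi$ as in Eq.~\eqref{eq:range}. For other $T$, put $W_T=0$. In both cases $\|W_T\|_2^2\le2$.

Let $T,T'$ be consecutive sets of the $r$-chain with $1-r=s/[q(1-q)]$. Then $T\cup T'\sim\mu_{q+s}$. By Eq.~\eqref{eq:spectral}, every function $f$ with values in a Hilbert space satisfies
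\begin{equation}
2(1-r)\Var(f)\le\E\|f(T)-f(T')\|^2\le2\Var(f).
\end{equation}
Apply the first inequality to $W_T$ and the second to $v_T$, splitting according to whether $T\cup T'$ is flat. This gives
\begin{align}
2(1-r)\Var(W_T)&\le2\,\E\|v_T-v_{T'}\|^2+8\eta\nonumber\\
&\le4(1-\lambda)+8\eta\le8x,
\end{align}
where $x=1-\lambda+\eta$.

Let $W_T^0$ be the traceless part of $W_T$. The coefficient $w(T)$ of a nonidentity Pauli operator in $W_T$ vanishes unless $T$ contains the support of that operator. This event has probability at most $q$. By the Cauchy--Schwarz inequality, $|\E w|^2\le q\,\E|w|^2$, that is, $\Var(w)\ge(1-q)\E|w|^2$. Summing over Pauli operators gives
\begin{equation}
\E\|W_T^0\|_2^2\le\frac{\Var(W_T)}{1-q}\le\frac{4qx}{s}\le\frac{2x}{s}.
\end{equation}
For flat $T$, the vector $v_T$ is the component of $W_T^0\ket\psi$ orthogonal to $\ket\psi$, so $\|v_T\|^2\le2\|W_T^0\|_2^2$. Equation~\eqref{eq:vT} now yields $\lambda\le\eta+4x/s$. Equivalently $1-x\le4x/s$, so $x\ge s/5$.
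\end{proof}

Fix $q'<\theta<1/2$ and a set $S$ with $|S|\le\theta n$. For an equatorial stabilizer state, $\psi_S$ is maximally mixed whenever the $S\times\bar S$ block of $\mathbf{A}$ has linearly independent rows over $\mathbb{Z}_2$. A union bound over combinations of rows shows that this fails with probability at most $2^{2|S|-n}$.

For a Haar-random state, we use Lemma~III.4 of Ref.~\cite{HLW}. With $d_S=2^{|S|}$ and $0<\xi\le1$, it bounds the probability that $\|d_S\psi_S-I\|>\xi$ by $2(10d_S/\xi)^{2d_S}\exp(-d_{\bar S}\xi^2/C)$. For $\xi=2^{-(1-2\theta)n/4}$ we have $d_{\bar S}\xi^2\ge2^{n/2}$, so this probability is doubly exponentially small.

Sets larger than $\theta n$ have exponentially small probability under $\mu_{q'}$. By Markov's inequality, both ensembles therefore satisfy
\begin{equation}\label{eq:flat}
\Pr_{S\sim\mu_{q'}}\!\left[\|d_S\psi_S-I\|>e^{-cn}\right]\le e^{-cn}
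\end{equation}
with probability at least $1-e^{-cn}$ over $\psi$, for some $c>0$ and all large $n$.

If $p<1/2$, we may assume $p\ge1/4$ by discarding qubits. Take $s=(1/2-p)/3$, $q=p+s$ and $q'=q+s$. Lemma~\ref{lem:flat} gives $\gamma_q\ge s/10$ for large $n$. Since $\tau\ge s$, Eq.~\eqref{eq:gapbound} gives the upper bound.

If $p>1/2$, apply Eq.~\eqref{eq:flat} to the survivors, with $q'=1-p$. The noisy outputs of $\psi$ and $I/2^n$ are then at trace distance at most $2e^{-cn}$. Equation~\eqref{eq:twopoint} gives the lower bound after decreasing $c$. \qed

\subsection{Stabilizer states}

The states $E\ket\psi$, with one Pauli error $E$ for each syndrome, form an orthonormal basis. By Eq.~\eqref{eq:range}, $\Pi_T$ projects onto those whose syndrome can be produced on $T$. Hence $\overline\Pi$ is diagonal in this basis, which gives the formula for $\gamma_q$.

Let $E$ have a maximizing syndrome, and take $\rho=(1-\delta)\psi+\delta E\psi E^\dagger$. If that syndrome can be produced on $T$, then $\rho_{\bar T}=\psi_{\bar T}$. Otherwise the trace distance is at most $\delta$. Thus $\kappa_q(\psi,\delta)\le\delta\gamma_q(\psi)$, and the reverse inequality holds for every target. \qed

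\subsection{States of bounded weight}

Define
\begin{equation}
A_T=I_T\otimes\sum_{\bm x:\ \bm x_T=\bm 0}(1-q)^{D-|\bm x|}\braket{\bm x|\psi}\,\ket{\bm x_{\bar T}}\!\bra{\bm 0_{\bar T}}.
\end{equation}
This is a contraction, and $A=\E A_T\in\cV_q$ satisfies $A\ket{\bm 0}=(1-q)^D\ket\psi$. Also,
\begin{equation}
B=\E\,I_T\otimes\ket{\bm 0_{\bar T}}\!\bra{\bm 0_{\bar T}}=\sum_{\bm x}q^{|\bm x|}\ket{\bm x}\!\bra{\bm x}
\end{equation}
lies in $\cV_q$. Therefore $\|AB^mA^\dagger-(1-q)^{2D}\psi\|\le q^m$. Take $q=(1+p)/2$ and $\eps'=(1-q)^{2D}\eps/3$, and choose $m=\cO(\ln(1/\eps))$ with $q^m\le\eps'$. Theorem~\ref{thm:prod} with accuracy $\eps'$ and Eq.~\eqref{eq:hoeff} finish the proof. \qed

\section{Analysis of dephasing noise}\label{app:deph}

Here we prove Thm.~\ref{thm:deph}. Part~(iii) follows directly from parts (i) and~(ii).

\subsection{Upper bound}

Let $P$ project onto a Hamming ball of radius $R$ with probability at least $1-\eps^2/16$, and put $O=P\psi P$. Then $\|O-\psi\|\le\eps/2$. The observable $\widetilde O=\cZ_{-t}(O)$ satisfies $\tr[\widetilde O\cZ_t(\rho)]=\tr(O\rho)$. Distances within the ball are at most $2R$, so $\tr\widetilde O^2\le e^{4tR}=(1-2p)^{-4R}$. Now apply Eq.~\eqref{eq:ptj} with accuracy $\eps/2$. \qed

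\subsection{Lower bound}

Write $\pi(\bm x)=|\braket{\bm x|\psi}|^2$, $\delta=9\eps^2\le1/4$ and $D=R_\delta(\psi)$. We may assume $(pD)^{1/3}\ge200$, since otherwise the claimed bound is below one. Conjugation by Pauli $X$ operators commutes with $\cZ_t$, so any one ball can be centered at $\bm 0$.

\emph{Case 1: some ball of radius $D/4$ has probability at least $1/8$.} Center it at $\bm 0$. By the minimality of $D$, the set $|\bm x|\ge D$ has probability greater than $\delta$. Let $\ket u$ and $\ket{u'}$ be the normalized projections of $\ket\psi$ onto these two sets. The fidelities of the states $(\ket u\pm\ket{u'})/\sqrt2$ differ by at least $2\sqrt{\delta/8}>2\eps$. Their noisy outputs are at trace distance at most $\|\cZ_t(\ket u\!\bra{u'})\|_1$.

Put $\beta=1-e^{-2t}\ge2p$. Single-qubit dephasing has the Kraus operators $K_0=\mathrm{diag}(1,e^{-t})$ and $K_1=\mathrm{diag}(0,\sqrt\beta)$. Their tensor products satisfy
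\begin{equation}
\sum_{\bm w}z^{|\bm w|}K_{\bm w}^\dagger K_{\bm w}=\sum_{\bm x}(1-\beta+\beta z)^{|\bm x|}\ket{\bm x}\!\bra{\bm x}.
\end{equation}
The Cauchy--Schwarz inequality with weights $2^{\pm|\bm w|}$ gives
\begin{align}
\|\cZ_t(\ket u\!\bra{u'})\|_1&\le\sum_{\bm w}\|K_{\bm w}\ket u\|\,\|K_{\bm w}\ket{u'}\|\nonumber\\
&\le(1+\beta)^{D/8}(1-\beta/2)^{D/2}.
\end{align}
This is at most $e^{-pD/4}$, so Eq.~\eqref{eq:twopoint} implies the claim.

\emph{Case 2: every ball of radius $D/4$ has probability below $1/8$.} We use moment matching, in the spirit of the population-recovery lower bounds~\cite{PSW,DOS}. Center at $\bm 0$ a ball $\mathcal{B}$ of radius $D$ with $\pi(\mathcal{B})\ge3/4$. Let $\sigma$ be the normalized projection of $\psi$ onto it, and put $\sigma_z=\cZ_z(\sigma)$ for complex $z$. Then $\tr(\sigma\psi)\ge3/4$. For real $s\ge a:=9/D$,
\begin{align}
\tr(\sigma_s\psi)&=\frac1{\pi(\mathcal{B})}\sum_{\bm x,\bm y\in\mathcal{B}}\pi(\bm x)\pi(\bm y)e^{-s\,d(\bm x,\bm y)}\nonumber\\
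&\le\tfrac18+e^{-sD/4}\le\tfrac14.\label{eq:lowfid}
\end{align}

We first bound the derivatives of $\sigma_z$. Use $d(\bm x,\bm y)=|\bm x|+|\bm y|-2\bm x\cdot\bm y$, with the integer inner product, to write
\begin{equation}
\sigma_z=\sum_{j\ge0}\frac{(2z)^j}{j!}\Lambda Q_j\Lambda.
\end{equation}
Here $\Lambda=\mathrm{diag}(e^{-z|\bm x|})$, and $Q_j$ has entries $\sigma_{\bm x\bm y}(\bm x\cdot\bm y)^j$. The Schur product theorem gives $Q_j\ge0$, so $\|\Lambda Q_j\Lambda\|_1=\tr(|\Lambda|Q_j|\Lambda|)$. Summing over $j$,
\begin{equation}
\|\sigma_z\|_1\le\sum_{\bm x}\sigma_{\bm x\bm x}e^{2|\bm x|(|z|-\mathrm{Re}\,z)}\le e^{2D(|z|-\mathrm{Re}\,z)}.
\end{equation}
On a circle $|z-y|=\varrho$ with real center $y\ge t$, we have $|z|\le(|z|^2+y^2)/(2y)\le\mathrm{Re}\,z+\varrho^2/(2t)$. Cauchy's estimate with $\varrho^2=mt/(2D)$ yields
\begin{equation}\label{eq:deriv}
\frac1{m!}\big\|\partial_y^m\sigma_y\big\|_1\le\left(\frac{2eD}{mt}\right)^{m/2}\qquad(y\ge t).
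\end{equation}

Take $m=\lfloor(tD)^{1/3}/100\rfloor$, which is at least two because $t\ge p$. Put $b=a(1+16m^2)$. Let $s_1,\dots,s_m$ be the extremal points of the Chebyshev polynomial $\mathsf{T}_{m-1}$ rescaled to $[a,b]$. Let $\ell_i$ be their Lagrange weights for evaluation at $0$. These weights sum to one and alternate in sign, so
\begin{equation}
\sum_i|\ell_i|=\mathsf{T}_{m-1}\Big(1+\frac1{8m^2}\Big)\le\cosh\tfrac12\le\tfrac54.
\end{equation}
The Hermite--Genocchi formula bounds the interpolation error by $b^m$ times the right side of Eq.~\eqref{eq:deriv}. Since $b\le153m^2/D$,
\begin{equation}\label{eq:interp}
\Big\|\sigma_t-\sum_i\ell_i\sigma_{t+s_i}\Big\|_1\le\left(\frac{2e\cdot153^2m^3}{tD}\right)^{m/2}\le e^{-m}.
\end{equation}

Let $\nu=\sum_{\ell_i>0}\ell_i\in[1,9/8]$, and define the states
\begin{equation}
\rho_+=\frac1\nu\Big(\sigma+\sum_{\ell_i<0}|\ell_i|\sigma_{s_i}\Big),\quad\rho_-=\frac1\nu\sum_{\ell_i>0}\ell_i\sigma_{s_i}.
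\end{equation}
The first has fidelity at least $2/3$. By Eq.~\eqref{eq:lowfid}, the second has fidelity at most $1/4$. The difference exceeds $2\eps$. By Eq.~\eqref{eq:interp}, their noisy outputs are at trace distance at most $e^{-m}/2$. Equation~\eqref{eq:twopoint} gives $\Nd_p\ge\frac23e^m$, which implies the claim. \qed

\end{document}
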